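# The Statistical Cost of Learning to Defer with One-vs-All Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A *learning to defer* (L2D) system estimates the probability that each class is correct and the probability that a human expert is correct. It then acts on the largest estimate. The softmax and one-vs-all (OvA) surrogates recover the same probabilities from unlimited data. We ask how much of a finite sample each one wastes, and we find the exact worst case over smooth, correctly specified models. Suppose that, given the input, the expert's correctness is independent of the label. The worst-case asymptotic efficiency of the softmax loss is then $1-\bar p^{\,2}$, where $\bar p$ is the expert's highest accuracy, even for models that output only valid probabilities. That of the logistic OvA loss is $8/9$, for any number of classes. We also find the value under dependence, which is at least two thirds of the best that any smooth surrogate achieves. A modified convex OvA loss comes arbitrarily close to that best value. In finite samples, OvA has an error bound that is free of the number of classes. When the system can be nearly perfect, this bound is $O(1/n)$, while the softmax loss can have error $\Omega(1/\sqrt n)$.

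## 1 Introduction

An L2D system passes a decision to a human when the human is more likely to be right (Madras et al., 2018). Training one requires both a true label and an expert's answer for every example. Such data are expensive, so it matters how well the training loss uses them.

Mozannar & Sontag (2020) gave a consistent softmax surrogate for this problem. Verma & Nalisnick (2022) observed that its estimate of the expert's accuracy can exceed one, and they proposed an OvA surrogate without this defect. They found OvA to be better calibrated at no cost in accuracy, but cautioned that it might suffer when data are scarce or classes are imbalanced. Consistency cannot decide between the two losses, because both population minimizers give the true probabilities. This leaves a natural question: *if both losses fit the same model, how much data does each one waste?*

In this paper, we answer that question exactly in the worst case. The softmax loss has a defect that survives any repair of its range: it gives too little weight to inputs on which the expert is reliable. With an expert who reaches 95% accuracy, it can need ten times as much data as OvA. The logistic OvA loss, in contrast, never needs more than $9/8$ times as much data as maximum likelihood when correctness and label are conditionally independent. This holds for every class imbalance, and it does not require the heads to sum to one. We then treat dependence, identify the best possible surrogate, and prove finite-sample versions of the comparison.

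## 2 Background: Surrogates as Estimators

**Data.** We observe $n$ independent copies of $(x,y,m)$, with label $y\in[K]$, expert answer $m\in[K]$, and $K\ge2$. Let $c=\mathbb I[m=y]$ and $z=(e_y,c)\in\mathbb R^{K+1}$. The coordinate $z_a$ records whether the action $a\in[K]\cup\{\bot\}$ is correct, where $\bot$ means deferral. We assume that $\mu(x)=\mathbb E[z\mid x]=(\eta(x),p(x))$ lies in
$$\mathcal M=\Big\{(\eta,p):\ \eta_k>0,\ \textstyle\sum_k\eta_k=1,\ 0<p<1\Big\}.$$
The tangent space of $\mathcal M$ is $T=\{v:\sum_{k\le K}v_k=0\}$. A system takes the action with the largest estimated probability. We write $L$ for its error probability, and $L^*=\mathbb E[1-\max_a\mu_a(x)]$ for the Bayes error.

**Dependence.** A *conditional law* is a distribution $Q$ of $(y,m)$ whose mean $\mu(Q)=\mathbb E_Qz$ lies in $\mathcal M$. Let $\Sigma(Q)$ be the covariance of $z$, viewed as an operator on $T$, and define
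$$\rho(Q)^2=\frac{\operatorname{Var}\big(\mathbb E[c\mid y]\big)}{\operatorname{Var}(c)}.$$
When $\rho=0$, whether the expert is right does not depend on which label is true. The expert's accuracy may still vary with $x$, and may exceed that of the Bayes classifier. The operator $\Sigma$ is invertible when $\rho<1$.

**Surrogates.** To compare losses on the same model, we write them as functions of the estimated probabilities. For softmax scores $g$, these are $\eta_k=e^{g_k}/\sum_{j\le K}e^{g_j}$ and $p=e^{g_\bot}/\sum_{j\le K}e^{g_j}$ (Verma & Nalisnick, 2022, Section 3). The softmax loss becomes
$$\ell_{\rm SM}=-\log\eta_y+(1+c)\log(1+p)-c\log p.\tag{1}$$
For $t\in[0,1]$, we also define
$$\ell_t=-\log\eta_y-t\sum_{k\ne y}\log(1-\eta_k)-c\log p-(1-c)\log(1-p).\tag{2}$$
The logistic OvA loss is $\ell_1$. The losses of Cao et al. (2023) and, with unit weight, Montreuil et al. (2026) are parameterizations of $\ell_0$.

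A *smooth surrogate* is any loss $\ell(\mu;y,m)$ that is $C^2$ on $\mathcal M$ and has the following property. For every conditional law $Q$, the expected loss is uniquely minimized at $\mu(Q)$, with a positive definite Hessian there. Equations 1 and 2 are examples.

**Models.** A *regular problem* is a data distribution together with a model $\{\mu_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact, such that:

1. $\mu_\theta(x)$ stays in a compact subset of $\mathcal M$ and is $C^2$ in $\theta$, with uniformly bounded first and second derivatives.
2. $\mu_\theta=\mu$ almost surely for exactly one parameter $\theta_0$, which is interior to $\Theta$.
3. The conditional laws have $\rho$ bounded away from one, and $\mathcal I=\mathbb E[\dot\mu^\top\Sigma^{-1}\dot\mu]$ is nonsingular. Here $\dot\mu$ is the Jacobian in $\theta$ at $\theta_0$.

**Efficiency.** The empirical minimizer of a smooth surrogate satisfies $\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,V)$, with $V\succeq\mathcal I^{-1}$ (Appendix A). The matrix $\mathcal I^{-1}$ is the efficiency bound for the model $\mathbb E[z\mid x]=\mu_\theta(x)$ (Chamberlain, 1987). When $\rho=0$, maximum likelihood attains it.

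The *efficiency* of a loss is the largest $e$ such that $eV\preceq\mathcal I^{-1}$. With $n/e$ examples, the loss estimates every smooth function of $\theta$ at least as precisely, asymptotically, as an efficient estimator does with $n$. We write $\operatorname{Eff}_\rho$ for the infimum of the efficiency over regular problems whose conditional laws have dependence at most $\rho$.

Our starting point is a form of the Kantorovich inequality. All proofs are in the appendices.

**Lemma 2.1.** *For a smooth surrogate, the Hessian of the expected loss at $\mu(Q)$ depends on $Q$ only through $\mu(Q)$. Call it $W$. Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of the eigenvalues of $W\Sigma$ over a set $\mathcal Q$ of conditional laws with $\rho<1$. Over regular problems with conditional laws in $\mathcal Q$, the infimum of the efficiency is*
$$\frac{4\lambda_-\lambda_+}{(\lambda_-+\lambda_+)^2},$$
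*read as zero if $\lambda_-=0$ or $\lambda_+=\infty$.*

## 3 Problem with the Softmax Loss

The last two terms of Equation 1 are the negative log-likelihood of a *geometric* variable with mean $p$. The loss therefore treats $c$ as having variance $p(1+p)$, when its variance is $p(1-p)$. The discrepancy is largest where the expert is most reliable.

**Theorem 3.1.** *Let $K\ge2$ and $\bar p\in(0,1)$. Over regular problems with $\rho=0$ and $p(x)\le\bar p$, the infimum of the efficiency of $\ell_{\rm SM}$ is $1-\bar p^{\,2}$. It is approached by problems on which $\ell_1$ has efficiency one.*

Every model in this theorem outputs valid probabilities. Clamping the estimate, or choosing a bounded link, therefore does not help.

**Other Losses.** The failure is not specific to the logarithm.

**Proposition 3.2.** *If a smooth surrogate has $W(\eta,p)$ bounded as $p\to1$ for some fixed $\eta$, then $\operatorname{Eff}_0=0$.*

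Consider the losses $\phi(\cdot,y)+c\,\phi(\cdot,\bot)$ of Charusaie et al. (2022), with $\phi$ a proper loss that is $C^2$ on the open simplex over $K+1$ classes. They are evaluated at $\mu/(1+p)$, which is an interior point even when $p=1$. Proposition 3.2 thus applies to every smooth surrogate of this form. A loss that extends smoothly to estimates above one has no efficiency guarantee below one.

**Effect on Accuracy.** For nearly perfect experts, the lost efficiency becomes a slower rate for the system's error.

**Theorem 3.3.** *For all $K\ge2$ and $n\ge2$, there are a distribution with $\rho=0$ and $L^*\le2/n$, and two models with values in $\mathcal M$, one of them true, with the following property. With probability at least $1/15$, the empirical minimizer of $\ell_{\rm SM}$ has $L\ge1/(8\sqrt n)$.*

## 4 Efficient L2D with a One-vs-All Surrogate Loss

### 4.1 A Family of One-vs-All Losses

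OvA heads need not sum to one, so we now allow arbitrary scores $g\in\mathbb R^{K+1}$. For $t\in(0,1]$, define the link $\gamma_t(q)=\log q-t\log(1-q)$, an increasing bijection from $(0,1)$ to $\mathbb R$. Put $q_a=\gamma_t^{-1}(g_a)$ and $\Phi_t(g_k)=(1-t)q_k-t\log(1-q_k)$. The *tilted OvA loss* is
$$\psi_t(g;y,m)=\sum_{k\le K}\Phi_t(g_k)-g_y-c\log q_\bot-(1-c)\log(1-q_\bot).\tag{3}$$
The loss $\psi_1$ is the logistic loss of Verma & Nalisnick (2022). Every $\psi_t$ is a sum of $K+1$ convex binary losses, has estimates in $(0,1)$, and is consistent with the largest-score rule (Appendix B).

Shift the class scores by the unique constant that makes their probabilities sum to one. Let $\bar\mu(g)\in\mathcal M$ be the resulting class probabilities together with $q_\bot$.

**Lemma 4.1.** *We have $\psi_t(g;y,m)=\ell_t(\bar\mu(g);y,m)+(1-t)+R(g)$. The function $R$ is smooth, nonnegative, independent of $(y,m)$, and zero when $\sum_{k\le K}q_k=1$.*

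Training unnormalized heads is thus the same as training normalized ones with a label-free penalty that vanishes at the truth.

For $\psi_t$, we enlarge the class of regular problems accordingly. We admit any score model $g_\theta$ that is $C^2$ in $\theta$, is bounded along with its first two derivatives, and satisfies $\gamma_t^{-1}(g_{\theta_0})=\mu$, provided $\bar\mu(g_\theta)$ is a regular problem. The estimator minimizes $\psi_t$ on the raw scores. The benchmark $\mathcal I$ is that of the normalized model $\bar\mu(g_\theta)$.

### 4.2 Theoretical Analysis

Our main result gives the worst-case efficiency of these losses.

**Theorem 4.2.** *For every $K\ge2$, the logistic OvA loss has $\operatorname{Eff}_0(\psi_1)=8/9$. More generally, for $K\ge3$, $t\in(0,1]$ and $\rho\in[0,1)$,*
$$\operatorname{Eff}_\rho(\psi_t)=\frac{4(1-\rho)\Lambda}{(1-\rho+\Lambda)^2},\qquad\Lambda=\frac{2+t+\sqrt{t^2+4(1+t)\rho^2}}{2}.\tag{4}$$
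*For $K=2$, the right side is a lower bound, with equality at $\rho=0$.*

In particular, when $\rho=0$, the covariance of logistic OvA is at most $9/8$ times that of any smooth surrogate on the normalized model. The reason is that the $K$ binary losses count class information at least once and at most twice. A rare class is counted once, and an even split between two classes is counted twice. Imbalance therefore cannot push the efficiency below $8/9$.

We next ask whether another loss could do better.

**Theorem 4.3.** *Let $K\ge2$ and $\rho\in[0,1)$.*

*(a) Every smooth surrogate has $\operatorname{Eff}_\rho\le1-\rho^2$. The loss $\ell_0$ attains this value, and $\psi_t$ approaches it as $t\to0$. The logistic OvA loss has $\operatorname{Eff}_\rho\ge\frac23(1-\rho^2)$.*

*(b) Build an OvA surrogate by giving all $K+1$ heads the same strictly proper binary loss, assumed $C^2$ with positive weight function. Then $\operatorname{Eff}_0\le8/9$, with equality only for the log loss, up to scale and additive constants.*

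Theorem 4.1 of Verma & Nalisnick (2022) allows any strictly proper composite binary loss. Part (b) singles out the one used in their experiments. The tilted loss does better because it treats the class heads and the expert head differently.

### 4.3 Finite Samples

We now take $t=1$ and drop all smoothness assumptions. Let $g^*=\gamma_1(\mu)$ be the true scores. For a rival score function $g$, put $\Delta=\psi_1(g(x);y,m)-\psi_1(g^*(x);y,m)$. The probability that $g$ fits the sample at least as well as $g^*$ is at most $e^{-nE(g)}$, where
$$E(g)=-\inf_{\lambda\ge0}\log\mathbb E\,e^{-\lambda\Delta}.$$
When $\rho=0$, we compare $E(g)$ with the exponent of the likelihood ratio test. This is the Chernoff information $C(g)$ between the true law of $(x,y,c)$ and the conditionally independent law with mean $\bar\mu(g(x))$.

**Theorem 4.4.** *If $\rho=0$, then $E(g)\ge C(g)/2$ for every $g$. The constant $1/2$ is optimal for every $K\ge2$.*

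Our last result allows arbitrary dependence between the expert and the label.

**Theorem 4.5.** *Let $\mathcal G$ be a finite class of score functions containing $g^*$, and let $\hat g$ minimize the empirical logistic OvA loss over $\mathcal G$. With probability at least $1-\delta$,*
$$\sqrt{L(\hat g)}\le\sqrt{L^*}+\sqrt{\frac{53\log(|\mathcal G|/\delta)}{n}}.$$

The bound does not involve $K$. On the problem of Theorem 3.3, it gives $L(\hat g)=O(\log(2/\delta)/n)$.

## 5 Related Work

Existing comparisons of L2D surrogates concern their minimizers, ranges, gradients and excess-risk transfer bounds. Cao et al. (2023) show that symmetric losses have unbounded probability estimators, and Proposition 3.2 attaches a statistical price to this phenomenon. Verma et al. (2023) extend both surrogates to several experts. Montreuil et al. (2026) identify the lack of normalization as the remaining weakness of OvA. Theorem 4.2 bounds what OvA loses against their normalized alternative. We know of no earlier efficiency analysis of L2D surrogates.

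Rifkin & Klautau (2004) defend OvA on largely empirical grounds. Begg & Gray (1984) study the efficiency of a different reduction, which compares each class with a baseline class. We have not found the constant $8/9$ in this literature.

Our asymptotic tools are classical. The form of the gradient in Appendix A is Osband's principle (Osband, 1985). The bound in Lemma 2.1 is the Kantorovich argument for misweighted least squares (Bloomfield & Watson, 1975; Marshall & Olkin, 1990). Dimitriadis et al. (2020) show that loss minimization can fall short of the efficiency bound for vector-valued targets. Theorem 4.3(a) gives the exact worst-case gap for L2D. Inequality 7 below is equivalent to Vontobel's (2013) concavity theorem for the Bethe entropy on the simplex. Lemma 4.1 is an explicit form of the domination of incoherent forecasts (Predd et al., 2009), and the tilt mixes the Bernoulli and Poisson likelihoods.

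The closest finite-sample result is due to Foster & Krishnamurthy (2021). They prove a small-loss bound for cost-sensitive classification with one log loss per action, and show that the square loss has no such bound. Their upper bound carries a factor equal to the number of actions, here $K+1$. Theorem 4.5 removes that factor for L2D. Theorem 3.3 adapts their two-input counterexample to the softmax loss. We use the standard exponential-moment analysis of likelihood methods (Zhang, 2006), and Lemma C.1 is a mixability statement in the sense of van Erven et al. (2012).

## 6 Worked Examples

The numbers in this section are evaluations of the formulas above. We ran no experiments.

**A Two-Input Problem.** Take two equally likely inputs with $\rho=0$ and expert accuracies $p_1=0.5$ and $p_2=0.95$. Suppose the class probabilities are known, and let $p_\theta(i)=p_i+\theta\sqrt{p_i(1+p_i)}$. Logistic OvA is then maximum likelihood. For the softmax loss, the relevant eigenvalues are $1/3$ and $1/39$, so its asymptotic variance is $49/13\approx3.8$ times as large.

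**Worst Cases.** The table reports worst-case efficiency for $K\ge3$.

| Loss | $\rho=0$ | $\rho=0.25$ | $\rho=0.5$ | $\rho=0.75$ |
|---|---|---|---|---|
| Best smooth surrogate | 1 | 0.938 | 0.750 | 0.438 |
| Tilted OvA, $t=1/2$ | 0.960 | 0.860 | 0.657 | 0.366 |
| Logistic OvA | 0.889 | 0.773 | 0.576 | 0.313 |
| Softmax, $\bar p=0.95$ | 0.098 | $\le0.098$ | $\le0.098$ | $\le0.098$ |

## 7 Conclusions

The softmax and OvA surrogates agree in the population but differ sharply as estimators. The softmax loss can waste almost the whole sample when the expert is accurate. The OvA loss is always within a constant factor of the best worst-case guarantee, and under conditional independence it wastes at most one example in nine.

Our results assume a correctly specified model, and the exact efficiencies are asymptotic with a fixed number of parameters. They do not describe overparameterized networks. They also hold the model fixed, whereas the experiments of Verma & Nalisnick (2022) change the loss and the link together. Efficiency under misspecification remains open.

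## A A Primer on Efficiency, and Proof of Lemma 2.1

**The Gradient.** Fix $\mu\in\mathcal M$ and $v\in T$, and let $f(y,m)=\partial_v\ell(\mu;y,m)$. Then $\mathbb E_Qf=0$ for every $Q$ with mean $\mu$, and one such $Q$ has full support. Perturbing it shows that $f$ is annihilated by every signed measure that annihilates $1$ and $z$. So $f$ is affine in $z$, and
$$\nabla\ell(\mu;y,m)=-W(\mu)(z-\mu)$$
for a linear map $W(\mu)$ on $T$. Differences of values of $z$ span $T$, so $W$ is $C^1$. The expected gradient at $\mu'$ is $W(\mu')(\mu'-\mu(Q))$. Differentiating at $\mu'=\mu(Q)$ shows that the Hessian is $W(\mu(Q))$.

**The Covariance.** In a regular problem, the loss is bounded, continuous on the compact set $\Theta$, and Lipschitz near $\theta_0$. The risk is $C^2$ and has the unique minimizer $\theta_0$. Under these conditions the empirical minimizer is consistent. If the Hessian $H$ of the risk at $\theta_0$ is nonsingular, the minimizer is also asymptotically normal with covariance $V=H^{-1}SH^{-1}$, where $S$ is the covariance of the loss gradient (van der Vaart, 1998, Theorems 5.7 and 5.23). Here
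$$H=\mathbb E[\dot\mu^\top W\dot\mu],\qquad S=\mathbb E[\dot\mu^\top W\Sigma W\dot\mu],$$
and $H$ is nonsingular because $\mathcal I$ is. The vectors $\dot\mu^\top W(z-\mu)$ and $\dot\mu^\top\Sigma^{-1}(z-\mu)$ have covariances $S$ and $\mathcal I$, and cross-covariance $H$. Hence $S\succeq H\mathcal I^{-1}H$, that is, $V\succeq\mathcal I^{-1}$.

**The Lower Bound.** Suppose $0<\lambda_-\le\lambda_+<\infty$, and write $\sigma=\lambda_-+\lambda_+$ and $\pi=\lambda_-\lambda_+$. The matrix $B=\Sigma^{1/2}W\Sigma^{1/2}$ satisfies $(B-\lambda_-)(\lambda_+-B)\succeq0$. Multiplying on both sides by $\Sigma^{-1/2}$ gives $W\Sigma W+\pi\Sigma^{-1}\preceq\sigma W$. Therefore $S+\pi\mathcal I\preceq\sigma H$. For any $\tilde H\succeq H$, it follows that
$$\tilde H^{-1}S\tilde H^{-1}\preceq\sigma\tilde H^{-1}-\pi\tilde H^{-1}\mathcal I\tilde H^{-1}\preceq\frac{\sigma^2}{4\pi}\,\mathcal I^{-1}.\tag{5}$$
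The last step holds because the difference equals $\pi N\mathcal IN$, with $N=\frac{\sigma}{2\pi}\mathcal I^{-1}-\tilde H^{-1}$. Taking $\tilde H=H$ shows that the efficiency is at least $4\pi/\sigma^2$.

**Tightness.** For $i=1,2$, choose $Q_i\in\mathcal Q$ and $v_i\in T$ with $\Sigma Wv_i=\lambda_iv_i$, scaled so that $v_i^\top Wv_i=1$. Let $x$ be uniform on $\{1,2\}$, with conditional laws $Q_i$. Set $\mu_\theta(i)=\mu(Q_i)+\theta v_i$ for $\theta$ in a small interval around $\theta_0=0$. Then
$$H=1,\qquad S=\tfrac12(\lambda_1+\lambda_2),\qquad\mathcal I=\tfrac12(\lambda_1^{-1}+\lambda_2^{-1}).$$
The efficiency is $4\lambda_1\lambda_2/(\lambda_1+\lambda_2)^2$. Letting $\lambda_1\to\lambda_-$ and $\lambda_2\to\lambda_+$ completes the proof, including the degenerate cases. ∎

## B The Tilted One-vs-All Loss

**Convexity.** We have $\gamma_t'(q)=1/q+t/(1-q)$, and the chain rule gives $\Phi_t'(g_k)=q_k$. The derivative of $\psi_t$ in $g_k$ is thus $q_k-z_k$. Its derivative in $g_\bot$ is $(q_\bot-c)/(1-(1-t)q_\bot)$. Both are increasing, so $\psi_t$ is convex.

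**Consistency.** The conditional risk has derivative $\omega_a(q_a)(q_a-\mu_a)$ in $q_a$. The weight $\omega_a$ is $\gamma_t'$ for a class head and $1/(q(1-q))$ for the expert head. Both weights are at least one, so the conditional excess risk is at least $\frac12\|q-\mu\|^2$. All heads share one increasing link, so the largest score has the largest $q_a$. The conditional excess error of that action is at most $\sqrt2\|q-\mu\|$. By Jensen's inequality, $L-L^*$ is at most twice the square root of the excess surrogate risk.

**Proof of Lemma 4.1.** The sum $\sum_{k\le K}\gamma_t^{-1}(g_k-s)$ decreases from $K$ to $0$ as $s$ increases, with nonzero derivative. It equals one at a unique $s$, which is smooth in $g$. Put $\bar g_k=g_k-s$ and $\bar g_\bot=g_\bot$. Since $\sum_k\Phi_t'(\bar g_k)=1$,
$$\psi_t(g;y,m)-\psi_t(\bar g;y,m)=\sum_{k\le K}\big[\Phi_t(g_k)-\Phi_t(\bar g_k)-\Phi_t'(\bar g_k)(g_k-\bar g_k)\big]=:R(g).$$
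Each term is nonnegative by convexity, and each vanishes if $s=0$. Substituting $\bar g$ into Equation 3 gives $\ell_t(\bar\mu(g);y,m)+1-t$. ∎

For $t=1$, writing $\bar\eta$ for the normalized class probabilities, we have $R=\sum_k\operatorname{kl}(\bar\eta_k\|q_k)$. Here $\operatorname{kl}$ is the binary relative entropy.

## C Proofs

### C.1 Coordinates

Equip $T$ with the quadratic form
$$F(v)=\sum_{k\le K}\frac{v_k^2}{\eta_k}+\frac{v_\bot^2}{p(1-p)}.$$
Choose an $F$-orthonormal basis consisting of class directions $v^1,\dots,v^{K-1}$ and the expert direction. In this basis, the coordinates of $z-\mu$ are $v^i_y/\eta_y$ and $(c-p)/\sqrt{p(1-p)}$. Their covariance is
$$\hat\Sigma=\begin{pmatrix}\mathrm{Id}&\beta\\ \beta^\top&1\end{pmatrix},$$
where $\beta$ is the coordinate vector of the class direction
$$u_k=\frac{\eta_k\,(\mathbb E[c\mid y=k]-p)}{\sqrt{p(1-p)}}.\tag{6}$$
Thus $|\beta|^2=F(u)=\rho(Q)^2$, and the extreme eigenvalues of $\hat\Sigma$ are $1\pm\rho(Q)$.

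Let $\hat W$ be the matrix of the quadratic form $W$ in the same basis. Then $W\Sigma$, $\hat W\hat\Sigma$ and $\hat\Sigma^{1/2}\hat W\hat\Sigma^{1/2}$ have the same eigenvalues.

### C.2 Proofs of Theorem 3.1 and Proposition 3.2

Differentiating the expectation of Equation 1 gives the Hessian form $\sum_kv_k^2/\eta_k+v_\bot^2/(p(1+p))$. Hence
$$\hat W=\operatorname{diag}\Big(\mathrm{Id},\ \frac{1-p}{1+p}\Big).$$
When $\rho=0$, we have $\hat\Sigma=\mathrm{Id}$. So $\lambda_+=1$ and $\lambda_-=(1-\bar p)/(1+\bar p)$, and Lemma 2.1 gives $1-\bar p^{\,2}$.

In the two-input problem of Appendix A, take both $v_i$ in the expert direction, with $p_1=\bar p$ and $p_2\to0$. The efficiency of $\ell_{\rm SM}$ tends to $1-\bar p^{\,2}$. For $\ell_1$, both directions have eigenvalue one, so its efficiency is one. This proves Theorem 3.1.

For Proposition 3.2, take $\rho=0$. The smallest eigenvalue of $\hat W$ is at most its last diagonal entry, which is at most $p(1-p)\|W\|$. This tends to zero as $p\to1$, so $\lambda_-=0$. ∎

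### C.3 Proof of Theorem 3.3

Let $\varepsilon=1/(4\sqrt n)$. There are two inputs, $A$ and $B$, with $\mathbb P(B)=1/n$. At both inputs and in both models, $\eta_1=1-\varepsilon$ and the other classes share the remaining mass equally. Let $c$ be independent of $y$ given $x$.

- The true model has $p(A)=1-1/n$ and $p(B)=1/2$.
- The rival has $p(A)=1-2\varepsilon$ and $p(B)=1/8$.

Always deferring has error at most $2/n$, so $L^*\le2/n$.

Consider the event that exactly one example has input $B$, that this example has $c=0$, and that all others have $c=1$. Its probability is
$$\tfrac12(1-1/n)^{2(n-1)}\ge\frac1{2e^2}>\frac1{15}.$$
The class terms of the two models cancel. When $c=1$, the remaining loss is $\log(4+(1-p)^2/p)$, which is at least $\log4$. On each example at $A$, the rival's loss therefore exceeds the true model's by at most $\varepsilon^2/(1-2\varepsilon)\le1/(8n)$. On the example at $B$, the rival's loss is smaller by $\log\frac32-\log\frac98=\log\frac43>\frac18$.

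So the rival is selected on this event. It predicts class 1 at $A$, and its error is at least $(1-1/n)\varepsilon\ge1/(8\sqrt n)$. ∎

### C.4 Proof of Theorem 4.2

The Hessian form of $\ell_t$ is $F(v)+t\sum_{k\le K}v_k^2/(1-\eta_k)$. We claim that every class direction $v$ satisfies
$$\sum_k\frac{v_k^2}{1-\eta_k}\le\sum_k\frac{v_k^2}{\eta_k}.\tag{7}$$
Put $b_k=v_k/(\eta_k(1-\eta_k))$ and $U=\sum_kv_kb_k$, so that $U$ is the sum of the two sides of Inequality 7. For $y\sim\eta$, we have $U=\operatorname{Cov}(v_y/\eta_y,\,b_y)$ and
$$\operatorname{Var}(b_y)=\sum_{j<k}\eta_j\eta_k(b_j-b_k)^2\le2\sum_k\eta_k(1-\eta_k)b_k^2=2U.$$
Cauchy–Schwarz gives $U^2\le2UF(v)$. So $U\le2F(v)$, which is the claim. It follows that
$$\hat W=\operatorname{diag}(A,1),\qquad\mathrm{Id}\preceq A\preceq(1+t)\,\mathrm{Id}.$$

**Eigenvalue Bounds.** The eigenvalues of $\hat\Sigma^{1/2}\hat W\hat\Sigma^{1/2}$ are monotone in $\hat W$. Replacing $A$ by $\mathrm{Id}$ shows that they are at least $1-\rho$. Replacing $A$ by $(1+t)\mathrm{Id}$ leaves the eigenvalue $1+t$ on class directions orthogonal to $\beta$, together with the eigenvalues of
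$$\begin{pmatrix}1+t&(1+t)|\beta|\\ |\beta|&1\end{pmatrix}.\tag{8}$$
The larger of these is at least $1+t$, increases with $|\beta|$, and equals $\Lambda$ at $|\beta|=\rho$. All eigenvalues therefore lie in $[1-\rho,\Lambda]$. This argument also covers $t=0$.

**Unnormalized Scores.** By Lemma 4.1, the loss of a score model is the loss of its normalized model plus a constant and $R(g_\theta(x))$. The last term is nonnegative and vanishes at $\theta_0$. Its gradient there is zero and its Hessian is positive semidefinite.

So $\theta_0$ remains the unique risk minimizer, $S$ is unchanged, and $H$ is replaced by some $\tilde H\succeq H$. Inequality 5 gives the lower bound in Equation 4. Normalized models are a special case, so it remains to show that both eigenvalue bounds are approached.

**The Upper End.** Let $\eta_1=\eta_2=s$, with $s\uparrow1/2$ if $K\ge3$ and $s=1/2$ if $K=2$. Let $\mathbb E[c\mid y]$ equal $(1+\rho)/2$ for $y=1$, $(1-\rho)/2$ for $y=2$, and $1/2$ otherwise.

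By Equation 6, $u=s\rho\,(e_1-e_2)$, so $|\beta|^2=2s\rho^2\le\rho^2$. The direction $e_1-e_2$ is an eigenvector of $A$ with eigenvalue $1+ts/(1-s)$. Together with the expert direction, it spans a plane invariant under $\hat W\hat\Sigma$. On that plane, $\hat W\hat\Sigma$ tends to the matrix in Equation 8 with $|\beta|=\rho$. Hence $\lambda_+=\Lambda$.

**The Lower End.** If $\rho=0$, the expert direction has eigenvalue one. Now let $\rho>0$ and $K\ge3$. Take $\eta_1=\varepsilon$, with the other classes equally likely. Let the expert err with probability $\rho^2$ on class 1, and never otherwise. Then
$$|\beta|^2=\frac{\rho^2(1-\varepsilon)}{1-\varepsilon\rho^2}\le\rho^2,$$
and $|\beta|\to\rho$ as $\varepsilon\to0$.

The direction $u$ is proportional to $v=e_1-\eta$. We have $F(v)=(1-\varepsilon)/\varepsilon\to\infty$. The sum $\sum_kv_k^2/(1-\eta_k)$ stays bounded, because $\eta_k\le1/2$ for $k\ge2$. So the unit vector $\hat\beta=\beta/|\beta|$ satisfies $\hat\beta^\top A\hat\beta\to1$.

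The unit vector $w=(-\hat\beta,1)/\sqrt2$ is an eigenvector of $\hat\Sigma$ with eigenvalue $1-|\beta|$. The smallest eigenvalue of $\hat\Sigma^{1/2}\hat W\hat\Sigma^{1/2}$ is thus at most $(1-|\beta|)\,w^\top\hat Ww$, which tends to $1-\rho$. Hence $\lambda_-=1-\rho$, and Lemma 2.1 completes the proof. ∎

### C.5 Proof of Theorem 4.3

**(a)** Fix $\mu$ with $\eta_1=p=1/2$. Define laws $Q_\pm$ with mean $\mu$ by
$$\mathbb E[c\mid y=1]=\frac{1\pm\rho}2,\qquad\mathbb E[c\mid y\ne1]=\frac{1\mp\rho}2.$$
They have dependence $\rho$, opposite vectors $\beta$, and the same $\hat W$. So there is a unit vector $w$ with $w^\top\hat\Sigma_\pm w=1\pm\rho$.

The ratio $w^\top\hat\Sigma w/w^\top\hat W^{-1}w$ lies between the extreme eigenvalues of $\hat W\hat\Sigma$. Hence $\lambda_+/\lambda_-\ge(1+\rho)/(1-\rho)$, and Lemma 2.1 gives $\operatorname{Eff}_\rho\le1-\rho^2$.

At $t=0$ we have $\Lambda=1+\rho$, so the lower bound of Appendix C.4 equals $1-\rho^2$. That bound is continuous in $t$, which proves the claims about $\ell_0$ and $\psi_t$. At $t=1$, the inequalities $3\rho\le\sqrt{1+8\rho^2}\le1+2\rho$ give $\Lambda\ge\frac32(1+\rho)$ and $1-\rho+\Lambda\le3$. The right side of Equation 4 is then at least $\frac23(1-\rho^2)$.

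**(b)** Let $\omega$ be the weight function of the binary loss, so that its conditional risk has derivative $\omega(q)(q-p)$ at the estimate $q$. The Hessian form of the surrogate is $\sum_a\omega(\mu_a)v_a^2$. Put $\alpha(q)=q(1-q)\omega(q)$ and take $\rho=0$.

The expert direction has eigenvalue $\alpha(p)$, so $\lambda_-\le\inf\alpha$. Next let $(\eta_1,\eta_2)\to(q,1-q)$. The ratio of the Hessian form to $F$ at $v=e_1-e_2$ tends to $\alpha(q)+\alpha(1-q)$. Hence $\lambda_+\ge\sup\alpha+\inf\alpha$.

It follows that $\lambda_+/\lambda_-\ge2$, with equality only if $\alpha$ is constant. A constant $\alpha$ means $\omega(q)\propto1/(q(1-q))$, the weight of the log loss. Lemma 2.1 and Theorem 4.2 finish the proof. ∎

### C.6 Proofs of Theorems 4.4 and 4.5

Write $\bar\mu(g(x))=(\bar\eta,q_\bot)$. By Lemma 4.1, $\Delta=\Delta_1+\Delta_2+\Delta_3+R$, where
$$\Delta_1=\log\frac{\eta_y}{\bar\eta_y},\qquad\Delta_2=\sum_{k\ne y}\log\frac{1-\eta_k}{1-\bar\eta_k},\qquad\Delta_3=\log\frac{p^c(1-p)^{1-c}}{q_\bot^c(1-q_\bot)^{1-c}}.$$
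The next lemma controls all $K-1$ negative heads at once. It is the reason that $K$ does not appear in our bounds.

**Lemma C.1.** *For every $\lambda\in[0,1]$, we have $\mathbb E[e^{-\lambda\Delta_2}\mid x]\le1$.*

*Proof.* By Jensen's inequality, it suffices to take $\lambda=1$. On the positive orthant, define
$$P(r)=\sum_y\eta_y\prod_{k\ne y}r_k=\Big(\prod_kr_k\Big)\sum_y\frac{\eta_y}{r_y}.$$
We show that $\log P$ is concave. Fix $r$ and a direction $v\in\mathbb R^K$. Put $d_k=v_k/r_k$, and let $w$ be the probability vector proportional to $(\eta_k/r_k)_k$. The negative of the second derivative of $\log P$ along $v$ is
$$\sum_k(1-2w_k)d_k^2+\Big(\sum_kw_kd_k\Big)^2=\sum_k(1-w_k)^2d_k^2+\sum_{j\ne k}w_jw_kd_jd_k.$$
This is nonnegative, because $2w_jw_k|d_jd_k|\le w_k^2d_j^2+w_j^2d_k^2$ and $\sum_{k\ne j}w_k^2\le(1-w_j)^2$.

Now $P(\mathbf 1)=1$ and $\partial_kP(\mathbf 1)=1-\eta_k$. At $r_k=(1-\bar\eta_k)/(1-\eta_k)$, concavity gives
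$$\log\mathbb E[e^{-\Delta_2}\mid x]=\log P(r)\le\sum_k(1-\eta_k)(r_k-1)=\sum_k(\eta_k-\bar\eta_k)=0.\qquad∎$$

**Proof of Theorem 4.4.** When $\rho=0$, the sum $\Delta_1+\Delta_3$ is the log-likelihood ratio. Therefore
$$C(g)=-\inf_{\lambda\in[0,1]}\log\mathbb E\,e^{-\lambda(\Delta_1+\Delta_3)}.$$
For $\lambda\in[0,1]$, Cauchy–Schwarz, Lemma C.1 and $R\ge0$ give
$$\mathbb E\,e^{-\lambda\Delta/2}\le\big(\mathbb E\,e^{-\lambda(\Delta_1+\Delta_3)}\big)^{1/2}.$$
Hence $E(g)\ge C(g)/2$.

For optimality, first let $K=2$, and take a normalized rival on two inputs.

- At the first input, of probability $1-w$, the models differ only in $p$. It is $\varepsilon$ for the truth and $1/2$ for the rival.
- At the second input, of probability $w$, they differ only in $\eta_1$. It is again $\varepsilon$ for the truth and $1/2$ for the rival.

Put $f(\lambda)=2^{-\lambda}\big(\varepsilon^{1-\lambda}+(1-\varepsilon)^{1-\lambda}\big)$. Then $C(g)=-\log\inf_{[0,1]}f$, so $\liminf_{\varepsilon\to0}C(g)\ge\log2$. Since $\Delta_2=\Delta_1$ when $K=2$,
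$$M(\lambda):=\mathbb E\,e^{-\lambda\Delta}=(1-w)f(\lambda)+wf(2\lambda).$$
Fix $\lambda_0\in(1/2,1)$. On $[0,\lambda_0]$ we have $M\ge(1-w)(1-\varepsilon)2^{-\lambda_0}$. Also $M(\lambda_0)\to\infty$ as $\varepsilon\to0$. Because $M$ is convex and $M(0)=1$, it exceeds one beyond $\lambda_0$ for small $\varepsilon$. Thus
$$\limsup_{\varepsilon\to0}E(g)\le\lambda_0\log2-\log(1-w).$$
Now let $w\to0$ and $\lambda_0\to1/2$.

For $K>2$, give the extra classes the same small mass in both models. As this mass tends to zero, both moment generating functions converge uniformly on $[0,1]$, so the same bounds hold. ∎

**Proof of Theorem 4.5.** Define the squared Hellinger distances
$$h_1=\sum_k(\sqrt{\eta_k}-\sqrt{\bar\eta_k})^2,\qquad h_3=(\sqrt p-\sqrt{q_\bot})^2+(\sqrt{1-p}-\sqrt{1-q_\bot})^2,$$
and let $D_g(x)=\min\{1,\ h_1+h_3+R\}$. For $i=1,3$, we have $\mathbb E[e^{-\Delta_i/2}\mid x]=1-h_i/2\le e^{-h_i/2}$. Hölder's inequality, which needs no independence, and Lemma C.1 give
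$$\mathbb E[e^{-\Delta/6}\mid x]\le e^{-R/6}\prod_{i=1}^3\mathbb E[e^{-\Delta_i/2}\mid x]^{1/3}\le e^{-D_g/6}\le1-\kappa D_g,$$
where $\kappa=1-e^{-1/6}$.

By Markov's inequality, $g$ fits the sample at least as well as $g^*$ with probability at most $\exp(-n\kappa\,\mathbb ED_g)$. A union bound shows that, with probability at least $1-\delta$,
$$\mathbb E_xD_{\hat g}(x)\le\frac{\log(|\mathcal G|/\delta)}{\kappa n}.\tag{9}$$

It remains to control the decisions made with the raw scores. For each class $k$, the reverse triangle inequality gives $|\sqrt{1-\eta_k}-\sqrt{1-\bar\eta_k}|\le\sqrt{h_1}$. Relative entropy dominates squared Hellinger distance, so $|\sqrt{1-\bar\eta_k}-\sqrt{1-q_k}|\le\sqrt R$. For the expert, $|\sqrt{1-p}-\sqrt{1-q_\bot}|\le\sqrt{h_3}$. A difference of two numbers in $[0,1]$ is also at most one. Every action therefore satisfies
$$\big|\sqrt{1-\mu_a}-\sqrt{1-q_a}\big|\le\sqrt{2D_g}.$$

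Let $\hat a$ maximize $q_a$, and let $a^*$ maximize $\mu_a$. Applying the last display to both actions gives
$$\sqrt{1-\mu_{\hat a}}\le\sqrt{1-\mu_{a^*}}+2\sqrt{2D_g}.$$
Minkowski's inequality then yields $\sqrt{L(g)}\le\sqrt{L^*}+\sqrt{8\,\mathbb ED_g}$. The theorem follows from Inequality 9, since $8/\kappa<53$. ∎

## D Additional Results: Several Experts

Suppose there are $J$ experts with accuracies $p_j\le\bar p$, and that $y,c_1,\dots,c_J$ are independent given $x$. Appendix A applies unchanged with $z=(e_y,c_1,\dots,c_J)$. The form $F$ gains one term per expert, and $\hat\Sigma=\mathrm{Id}$.

For the logistic OvA loss of Verma et al. (2023), each expert adds an eigenvalue equal to one. Its worst-case efficiency is therefore still $8/9$.

Their softmax loss is
$$-\log\eta_y-\sum_jc_j\log p_j+\Big(1+\sum_jc_j\Big)\log\Big(1+\sum_jp_j\Big).$$
Its class directions have eigenvalue one. On the expert directions, its Hessian form is
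$$\sum_j\frac{v_j^2}{p_j}-\frac{(\sum_jv_j)^2}{1+\sum_jp_j}.$$
This is at most $F(v)$. By Cauchy–Schwarz, it is at least $\lambda F(v)$, where $\lambda=(1-\bar p)/(1+J\bar p)$. Equality holds when every $p_j$ equals $\bar p$ and all $v_j$ are equal. By Lemma 2.1, the worst-case efficiency of the softmax loss is
$$\frac{4(1-\bar p)(1+J\bar p)}{\big(2+(J-1)\bar p\big)^2}.$$
For fixed $\bar p$, this decays like $1/J$.
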